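\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bu}{\boldsymbol{u}}

\begin{document}
\title{Period estimation for a signal-plus-noise model with discontinuous variance: the sampling scheme sets the rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}: We estimate the period of an integrated periodic signal in Gaussian noise whose variance is periodic and has jumps. The data are about $n$ increments over a time $T$, taken at the instants of a renewal process. We find the minimax rate and show that it is governed by the law of the short delays. Equidistant observation cannot do better than $n\sqrt T$. Poisson sampling gives $n\sqrt{T\ln T}$, and Gamma delays of shape $\gamma<1$ give $nT^{1/(1+\gamma)}$. No scheme fixed in advance exceeds $nT$. The model is locally asymptotically normal exactly when the truncated mean of the inverse delay is slowly varying. For Gamma delays with $\gamma<1$ the limit experiment is of Poisson type. We obtain the limit laws of the maximum likelihood and Bayesian estimators and the exact local minimax risk. When the variance is constant and only the signal jumps, the rate is $T\min(T,\sqrt n)$ for all the delay laws considered.

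\section{Introduction}

We study the process
\begin{equation}\label{model}
dX_t=f(t/\theta)\,dt+\sigma(t/\theta)\,dW_t,\qquad t\ge0,
\end{equation}
where $W$ is a Wiener process and $f$, $\sigma$ are known $1$-periodic functions which may have jumps. The period $\theta$ is unknown and belongs to $\Theta=(\theta_-,\theta_+)$, with $0<\theta_-<\theta_+<\infty$. A noise source which switches periodically between two levels is the simplest example. One observes about $n$ increments of $X$ during a time $T$.

Dehay, El Waled and Monsan (2019) developed likelihood inference for integrated signals in Gaussian noise observed at non-equidistant instants. Under their assumptions the parameters of the signal are estimated at rate $\sqrt T$ and those of the variance at rate $\sqrt n$, however the instants are arranged. They allow discontinuous periodic functions, but their smoothness assumption excludes the period as a parameter. We ask whether the rate remains insensitive to the sampling scheme when the period is unknown.

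Earlier results on period estimation suggest that it should. For a smooth signal in noise of constant variance, sampled at renewal times, the optimal asymptotic variance involves the delays only through their mean (Hall, Reimann and Rice 2000; L\'evy-Leduc, Moulines and Roueff 2008). Under continuous observation the rate is $T^{3/2}$ for a smooth signal and $T^2$ for a discontinuous one (Ibragimov and Has'minskii 1981; H\"opfner and Kutoyants 2012). Jumps of the variance have no continuous-time theory, because the quadratic variation reveals them. In discrete time they have been studied on equidistant grids, for one change in time by Iacus and Yoshida (2012) and for a threshold in space by Brutsche, Hahn and Rohde (2026).

We show that the answer is negative as soon as the variance has a jump. Let the delays be independent copies of $(T/n)\xi$, with $\E\xi=1$, and let $L(x)=\E\min(1/x,1/\xi)$. Then the minimax rate is $n/x_n$, where $Tx_n^2L(x_n)=1$. The main cases are the following.
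\begin{center}
\begin{tabular}{lll}
Delays & Rate & Limit experiment\\ \hline
$\E[1/\xi]<\infty$ & $n\sqrt{T\,\E[1/\xi]}$ & Gaussian shift\\
exponential & $n\sqrt{(T\ln T)/2}$ & Gaussian shift\\
$\Prob(\xi\le x)\sim cx^\gamma$, $0<\gamma<1$ & $nT^{1/(1+\gamma)}$ & Poisson type
\end{tabular}
\end{center}
When $T/n\to0$, each of these schemes has a strictly smaller risk than equidistant observation. The mechanism is the following. An interval of length $\ell$ which contains a jump of the variance carries information of order $\ell^{-2}$ on the position of the jump, and it contains a jump with probability of order $\ell$. Its average contribution is therefore of order $1/\ell$.

To our knowledge these results are new. Two related phenomena are known. Random designs outperform grids in edge estimation from point values (Korostelev and Tsybakov 1993), and a logarithmically divergent Fisher information produces a logarithmic gain in location models (Woodroofe 1972). We follow the method of Ibragimov and Has'minskii (1981). The main tool for checking its conditions is a comparison of the renewal scheme with a Poisson process of intervals, which needs no restriction on the speed at which $T/n$ tends to $0$.

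Section~\ref{s:frame} gives the assumptions. In Section~\ref{s:lan} we compute the limits of the likelihood ratio and characterize local asymptotic normality (LAN). Section~\ref{s:eff} contains the minimax rate, the limit laws of the estimators and the comparison with deterministic schemes. Section~\ref{s:ex} gives examples and treats the case of a constant variance. Lemmas on renewal processes and on periodic functions are proved in Appendices A and B.

\section{Framework}\label{s:frame}

Let $T=T_n\to\infty$, and suppose that $h=h_n:=T/n$ is bounded. The sampling instants are
$$t_i=h(\xi_0+\xi_1+\dots+\xi_i),\qquad 0\le i\le N:=\min\{i:t_i>T\}.$$
We observe these instants and the increments $Y_i=X_{t_i}-X_{t_{i-1}}$. We put $\ell_i=t_i-t_{i-1}$ and $V=\sigma^2$.

\medskip\noindent\textbf{Assumption A1}\quad The functions $f$ and $V$ are $1$-periodic. Each has finitely many jumps in $(0,1]$ and is Lipschitz between consecutive jumps. Moreover $\inf V>0$.

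\medskip\noindent\textbf{Assumption A2}\quad The variables $\xi_0,\xi_1,\dots$ and the process $W$ are independent. For $i\ge1$ the $\xi_i$ are copies of a variable $\xi>0$ with an absolutely continuous distribution function $F$, mean $1$ and some finite exponential moment. The variable $\xi_0$ has density $1-F$.

\medskip\noindent\textbf{Assumption A3}\quad The function $V$ has $p\ge1$ jumps in $(0,1]$, with left limits $a_j$ and right limits $b_j\ne a_j$. Either $h_n\to0$ or $\E[1/\xi]=\infty$.

\medskip
For $g=f$ or $V$, let $\cD_g$ be the set of jump points of $g$ in $(0,\infty)$, and let
$$\bar g_\theta(t,\ell)=\frac1\ell\int_t^{t+\ell}g(s/\theta)\,ds .$$
Given the instants, the $Y_i$ are independent and Gaussian. Up to a term free of $\theta$, the log-likelihood is
$$\Lambda_n(\theta)=-\frac12\sum_{i=1}^N\left(\ln\bar V_\theta(t_{i-1},\ell_i)+\frac{\big(Y_i-\ell_i\bar f_\theta(t_{i-1},\ell_i)\big)^2}{\ell_i\bar V_\theta(t_{i-1},\ell_i)}\right).$$
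It is continuous on $\bar\Theta$.

To define the normalization, put $\rho(\epsilon,\ell)=\min(\epsilon,\epsilon^2/\ell)$ and
$$L(x)=\E\min\Big(\frac1x,\frac1\xi\Big)=\int_x^\infty\frac{F(y)}{y^2}\,dy,\qquad \Psi(x)=x^2L(x)=\E\rho(x,\xi).$$
The function $\Psi$ is continuous and increases strictly from $0$ to $\infty$. Define $x_n$, $\varphi_n$ and $\epsilon_n$ by
\begin{equation}\label{rate}
T\Psi(x_n)=1,\qquad \varphi_n=x_n/n,\qquad \epsilon_n=T\varphi_n=hx_n .
\end{equation}
Thus $x_n\to0$ and $\varphi_n^{-2}=n^2TL(x_n)$. The letters $c$ and $C$ denote positive constants which do not depend on $n$ or on the values of the parameter.

\paragraph{Remarks}\quad

1) The renewal process is stationary by the choice of $\xi_0$. In particular $\E N=n$.

2) The ratio $\Psi(x)/x$ is nondecreasing and at most $1$, and $\Psi(x)/x^2$ is nonincreasing. Hence $x_n\ge1/T$ and, for $\lambda>0$,
\begin{equation}\label{scale}
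\min(\lambda,\lambda^2)\le n\,\E\rho(\lambda\epsilon_n,h\xi)=T\Psi(\lambda x_n)\le\max(\lambda,\lambda^2).
\end{equation}

3) The last condition in A3 is used only through the two consequences
\begin{equation}\label{small}
n\epsilon_n^2=\frac h{L(x_n)}\to0,\qquad \liminf_n\Prob(h\xi\le\ell_0)>0\quad\text{for all }\ell_0>0.
\end{equation}

4) We need no identifiability assumption, and $1$ need not be the least period of $f$ or $V$.

\section{LAN property and other local limits}\label{s:lan}

Assumptions A1--A3 hold in this section and the next. Under $\Prob_\theta$ we consider
$$Z_n(u)=\exp\big(\Lambda_n(\theta+u\varphi_n)-\Lambda_n(\theta)\big),\qquad \theta+u\varphi_n\in\bar\Theta .$$
We study this process through its Hellinger transforms.

Fix positive weights $\alpha_0,\dots,\alpha_k$ with sum $1$, and let $q(\bd)=\sum_{l<l'}\alpha_l\alpha_{l'}(d_l-d_{l'})^2$. For normal densities $p_l$ with means $m_l$ and variances $v_l\in[\inf V,\sup V]$, put
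$$\eta=1-\int\prod_{l=0}^kp_l^{\alpha_l}\in[0,1].$$
This is a smooth function of $v_0$ and of $\be=(m_l-m_0,v_l-v_0)_{l\ge1}$, and it vanishes with its gradient at $\be=0$. Therefore
\begin{align}
\eta(v_0,\be)&\le C|\be|^2,\label{eta1}\\
|\eta(v_0,\be)-\eta(v_0^*,\be^*)|&\le C|v_0-v_0^*|\,(|\be|+|\be^*|)^2+C|\be-\be^*|\,(|\be|+|\be^*|),\label{eta2}
\end{align}
the second inequality being valid on bounded sets. For equal means, $1-\eta=\prod v_l^{-\alpha_l/2}(\sum\alpha_l/v_l)^{-1/2}$, so that
\begin{equation}\label{eta3}
\eta=\frac{q(v_0,\dots,v_k)}{4v_0^2}+O(|\be|^3).
\end{equation}
Unequal means only increase $\eta$. In particular $\eta\ge c(v_1-v_0)^2$ for the weights $(\frac12,\frac12)$.

Given $\theta_0,\dots,\theta_k\in\bar\Theta$, let $\eta(t,\ell)$ be the value of $\eta$ for $m_l=\sqrt\ell\,\bar f_{\theta_l}(t,\ell)$ and $v_l=\bar V_{\theta_l}(t,\ell)$. Conditioning on the instants gives
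$$\cH_n:=\E_{\theta_0}\prod_le^{\alpha_l(\Lambda_n(\theta_l)-\Lambda_n(\theta_0))}=\E\prod_{i=1}^N\big(1-\eta(t_{i-1},\ell_i)\big).$$
Lemma~\ref{l:ren} in Appendix A compares $\cH_n$ with $e^{-A_n}$, where
$$A_n=\frac1h\,\E\int_0^T\eta(t,h\xi)\,dt .$$
Lemma~\ref{l:per} in Appendix B estimates, for two values $\theta,\theta'$, the quantity
$$D_g(\ell)=\int_0^T\big(\bar g_{\theta'}(t,\ell)-\bar g_\theta(t,\ell)\big)^2dt .$$
Inside an expectation, $\ell$ stands for $h\xi$.

\begin{proposition}\label{p:bounds}
For large $n$, all $\theta\in\bar\Theta$ and all admissible $u,u'$ with $|u-u'|\le1$,
\begin{align}
\E_\theta\big(Z_n^{1/2}(u)-Z_n^{1/2}(u')\big)^2&\le CT\Psi(|u-u'|x_n)\le C|u-u'|,\label{holder}\\
\E_\theta Z_n^{1/2}(u)&\le C\exp(-c|u|^{1/2}).\label{tail}
\end{align}
\end{proposition}

\begin{proof}
We use the weights $(\frac12,\frac12)$. By Lemma~\ref{l:ren}(a), the left side of (\ref{holder}) equals $2(1-\cH_n)\le2A_n$. Put $\epsilon=|u-u'|\epsilon_n$. From (\ref{eta1}), Lemma~\ref{l:per}(a) and $\ell\rho(\epsilon,\ell)\le\epsilon^2$ we get
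\begin{equation}\label{Aup}
A_n\le\frac Ch\,\E[\ell D_f+D_V]\le Cn\,\E\big[(1+\ell)(\rho(\epsilon,\ell)+\epsilon^2)\big]\le Cn\,\E\rho(\epsilon,\ell)+Cn\epsilon^2 .
\end{equation}
Now (\ref{holder}) follows from (\ref{scale}) and (\ref{small}).

For (\ref{tail}) we may assume $|u|\ge1$. Put $\epsilon=|u|\epsilon_n$. By Lemma~\ref{l:per}(c), for some $\ell_0\le1$,
$$A_n\ge\frac ch\,\E D_V\ge cn\,\E\big[\min(\rho(\epsilon,\ell),1)\,1_{\{\ell\le\ell_0\}}\big].$$
Both factors in the expectation are nonincreasing in $\ell$, so they are positively correlated. If $\epsilon\le1$, then (\ref{small}) and (\ref{scale}) give $A_n\ge cn\E\rho(\epsilon,\ell)\ge c|u|$. If $\epsilon>1$, then $A_n\ge cn\ge c|u|^{1/2}$, because $|u|\le C/\varphi_n\le CnT\le Cn^2$. Lemma~\ref{l:ren}(b) completes the proof.
\end{proof}

The limit of $\cH_n$ is built from isolated jumps. Let
$$V_j(y)=b_j+(a_j-b_j)\min(1,\max(0,y)).$$
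This is the mean variance over an interval of which a fraction $y$ lies to the left of a step from $a_j$ to $b_j$. For $\bd\in\R^{k+1}$ and $r>0$, let $H_j(\bd,r)$ be the integral over $y\in\R$ of the value of $\eta$ for the laws $\cN\big(0,V_j((y+d_l)/r)\big)$, $0\le l\le k$. We have
\begin{equation}\label{Hj}
H_j(\lambda\bd,\lambda r)=\lambda H_j(\bd,r),\qquad H_j(\bd,r)\le C\rho(|\bd|,r).
\end{equation}

The function $\widetilde H_j(\bd,r)=\max(1,r)H_j(\bd,r)$ extends continuously to $\R^{k+1}\times[0,\infty]$. At $r=0$ this follows by dominated convergence, the variances becoming $V_j(1_{\{y+d_l>0\}})$. At $r=\infty$, the substitution $y=ry'$, formula (\ref{eta3}) and dominated convergence give
\begin{equation}\label{Hinf}
\widetilde H_j(\bd,\infty)=\frac{q(\bd)}4\int_0^1\frac{(a_j-b_j)^2}{V_j(y')^2}\,dy'=\frac{(a_j-b_j)^2}{4a_jb_j}\,q(\bd).
\end{equation}

The sampling scheme enters through the measures
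$$\nu_n(dr)=Tx_n\Prob(\xi/x_n\in dr),\qquad \mu_n(dr)=\frac{\nu_n(dr)}{\max(1,r)} .$$
By (\ref{rate}), $\mu_n$ is a probability measure. We regard it as a measure on the compact space $[0,\infty]$, so the next result describes all subsequential limits of the model.

\begin{proposition}\label{p:limit}
Suppose that, along a subsequence, $\mu_n\to\mu$ weakly on $[0,\infty]$, $\vartheta_n\to\theta\in\Theta$ and $\bu_n=(0,u_{n,1},\dots,u_{n,k})\to\bu$. Then along this subsequence
$$\E_{\vartheta_n}\prod_{l=1}^kZ_n(u_{n,l})^{\alpha_l}\to e^{-A},\qquad A=\sum_{j=1}^p\int_0^{1/\theta}\!\!\int_{[0,\infty]}\widetilde H_j(s\bu,r)\,\mu(dr)\,ds .$$
\end{proposition}

\begin{proof}
We apply Lemma~\ref{l:ren}(c) with $\theta_l=\vartheta_n+u_{n,l}\varphi_n$. By (\ref{eta1}) and Lemma~\ref{l:per}(a), $\eta(t,\ell)\le C\min\big(1,\epsilon_n^2(\ell+\ell^{-2})\big)$. Hence
$$\sup_{t\le T}\E\eta(t,h\xi)\le Ch\epsilon_n^2+C\,\E\min(1,x_n^2/\xi^2)\to0 .$$
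It remains to show that $A_n\to A$.

For $z\in\cD_V$, let $j(z)$ be the index of the corresponding jump in $(0,1]$. Summing over the $z\in\cD_V$ with $z\vartheta_n\le T$, put
$$A_n^*=\frac1h\sum_z\E H_{j(z)}(z\varphi_n\bu_n,h\xi)=\frac1T\sum_z\int\widetilde H_{j(z)}\Big(\frac zT\bu_n,r\Big)\mu_n(dr).$$
The second equality follows from (\ref{Hj}) and $\varphi_n=hx_n/T$. These are Riemann sums, and $\widetilde H_j$ is uniformly continuous for bounded $\bd$. Thus $A_n^*\to A$.

Fix a small $\delta>0$. By the bounds in (\ref{Aup}) and (\ref{Hj}), the event $\{\ell>\delta\}$ contributes at most $Cn\epsilon_n^2/\delta\to0$ to $A_n$ and to $A_n^*$.

For $\ell\le\delta$, let $I_z=[\min_lz\theta_l-\ell,\max_lz\theta_l]$. For large $n$, those $I_z$ which meet $[0,T]$ have length at most $\delta+C\epsilon_n$, are disjoint, and lie in $(0,\infty)$. Let $(v_0,\be)$ be the argument of $\eta$ at $(t,\ell)$. For $t\in I_z$, let $(v_0^*,\be^*)$ be the argument corresponding to zero means and to the variances $V_{j(z)}((z\theta_l-t)/\ell)$. Outside the $I_z$, put $(v_0^*,\be^*)=(v_0,0)$. Then
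$$\int_{I_z}\eta(v_0^*,\be^*)\,dt=H_{j(z)}(z\varphi_n\bu_n,\ell).$$
At most one $I_z$ contains $T$, and its contribution is at most $Ch^{-1}\E\rho(\epsilon_n,\ell)=C/T$.

By A1, $|v_0-v_0^*|\le C(\delta+\epsilon_n)$. Decompose $V$ into a Lipschitz function and a step function, as in (\ref{dec}) below. The step function produces exactly $\be^*$, so the variance components of $\be-\be^*$ are $O(\epsilon_n)$. The squared mean components have integrals $\ell D_f(\ell)\le CT\epsilon_n^2$. Restricting the expectations to $\{\ell\le\delta\}$, we obtain
$$\frac1h\,\E\int_0^T|\be-\be^*|^2dt\le Cn\epsilon_n^2\to0,\qquad \frac1h\,\E\int_0^T|\be^*|^2dt\le Cn\,\E\rho(\epsilon_n,\ell)=C .$$
Inequality (\ref{eta2}) and the Cauchy--Schwarz inequality now give $\limsup|A_n-A_n^*|\le C\delta$, with $C$ independent of $\delta$. Let $\delta\to0$.
\end{proof}

We now define two limit processes. The first is
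\begin{equation}\label{Zg}
Z_\theta(u)=\exp\Big(u\Delta-\frac{u^2}2J(\theta)\Big),\qquad J(\theta)=\frac1{6\theta^3}\sum_{j=1}^p\frac{(a_j-b_j)^2}{a_jb_j},
\end{equation}
where $\Delta$ has the law $\cN(0,J(\theta))$.

For the second, let $0<\gamma<1$ and $\nu(dr)=\gamma(1-\gamma)r^{\gamma-1}dr$. Consider a Poisson process of points $(j,s,r,y)$ in $\{1,\dots,p\}\times(0,1/\theta)\times(0,\infty)\times\R$, with intensity $ds\,\nu(dr)\,dy$ for each $j$. Attach to each point an independent standard normal mark $w$, and put
\begin{equation}\label{Zp}
\ln Z_\theta(u)=\lim_{M\to\infty}\sum_{r\le M}\frac{\ln R_u+(1-R_u)w^2}2,\qquad R_u=\frac{V_j(y/r)}{V_j((y+su)/r)} .
\end{equation}
Each sum has finitely many nonzero terms. Given the point, the mean and the second moment of a term are $O((R_u-1)^2)$. Moreover $\int(R_u-1)^2dy\le C\rho(|u|,r)$, which is $\nu$-integrable. So the limit exists in $L^2$. Sums over a similar process of intervals occur in traffic models (Gaigalas 2006).

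We write $Z_n\Rightarrow Z_\theta$ if, whenever $\vartheta_n\to\theta\in\Theta$, the finite-dimensional laws of $Z_n$ under $\Prob_{\vartheta_n}$ converge to those of $Z_\theta$.

\begin{theorem}\label{t:lan}
(i) If $L$ is slowly varying at $0$, then $Z_n\Rightarrow Z_\theta$ with $Z_\theta$ given by (\ref{Zg}). The model is LAN, uniformly on compact subsets of $\Theta$.

(ii) If $F$ is regularly varying at $0$ with index $\gamma\in(0,1)$, then $Z_n\Rightarrow Z_\theta$ with $Z_\theta$ given by (\ref{Zp}).

(iii) Suppose that $T_{n+1}/T_n$ is bounded. If the model is LAN at some $\theta\in\Theta$, with some normalization and positive information, then $L$ is slowly varying at $0$.
\end{theorem}

\begin{proof}
In (i) and (ii) it suffices to prove that the Hellinger transforms converge to those of $Z_\theta$. Indeed, the vectors $(Z_n(u_l))_l$ are tight and the products $\prod_{l\ge1} Z_n(u_l)^{\alpha_l}$ are uniformly integrable. Any limit in law then has the same transforms as $Z_\theta$. Letting $\alpha_1,\dots,\alpha_k\to0$ shows that its coordinates are positive. The law of their logarithms is determined by its Laplace transform on an open set.

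Put $\tau(x)=F(x)/(xL(x))=-xL'(x)/L(x)$. If $\tau(x)\to0$ as $x\to0$, then $L$ is slowly varying. The converse holds because $F(x)/(2x)\le L(x)-L(2x)$. Also $\nu_n([0,M])=\tau(Mx_n)T\Psi(Mx_n)/M$, so by (\ref{scale})
\begin{equation}\label{tau}
\tau(Mx_n)\le\nu_n([0,M])\le M\tau(Mx_n),\qquad M\ge1 .
\end{equation}

(i) By (\ref{tau}), $\mu_n$ tends to the unit mass at $\infty$. Proposition~\ref{p:limit} and (\ref{Hinf}) give $A=J(\theta)q(\bu)/2$, and $e^{-A}$ is the transform of (\ref{Zg}). The LAN expansion follows, with central sequence $\ln Z_n(1)+J(\theta)/2$.

(ii) Karamata's theorem (Bingham, Goldie and Teugels 1987, Section 1.5) gives $\tau(x)\to1-\gamma$. Hence $\nu_n([0,r])=\tau(x_n)F(rx_n)/F(x_n)\to\nu([0,r])$ for all $r>0$. The measure $\mu(dr)=\nu(dr)/\max(1,r)$ has mass $1$, so $\mu_n\to\mu$.

A term of (\ref{Zp}) is the log-likelihood ratio of $\cN(0,V_j((y+su)/r))$ with respect to $\cN(0,V_j(y/r))$, evaluated under the latter law. By Campbell's formula, the truncated process has mean $1$ and transform
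$$\exp\Big(-\sum_j\int_0^{1/\theta}\!\!\int_0^MH_j(s\bu,r)\,\nu(dr)\,ds\Big).$$
Uniform integrability allows us to let $M\to\infty$. So the transform of $Z_\theta$ is $e^{-A}$.

(iii) The hypothesis provides $\lambda_n>0$ such that $\ln Z_n(\lambda_n)$ tends in law to $\cN(-\frac12,1)$. Then $\E_\theta Z_n(\lambda_n)^\alpha\to e^{-\alpha(1-\alpha)/2}$ for $0<\alpha<1$. By Proposition~\ref{p:bounds}, $\lambda_n$ stays away from $0$ and $\infty$.

Take any subsequence along which $\lambda_n\to\lambda$ and $\mu_n\to\mu$, and indicate the weights $(1-\alpha,\alpha)$ by a superscript $(\alpha)$. Proposition~\ref{p:limit} gives $A^{(\alpha)}=\alpha(1-\alpha)/2$, so
$$4A^{(1/4)}+4A^{(3/4)}-6A^{(1/2)}=0 .$$
On the other hand,
$$4\eta^{(1/4)}+4\eta^{(3/4)}-6\eta^{(1/2)}=\int\big(p_0^{1/4}-p_1^{1/4}\big)^4 .$$
The same combination of the $\widetilde H_j^{(\alpha)}((0,s\lambda),r)$ is therefore positive for $s>0$ and $0\le r<\infty$, and it is zero for $r=\infty$. Thus $\mu$ is the unit mass at $\infty$. It follows that $\nu_n([0,M])\to0$ for every $M$, along the whole sequence.

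By (\ref{tau}), the supremum of $\tau$ over $[x_n,Mx_n]$ tends to $0$. If $M\ge\max(1,\sup T_{n+1}/T_n)$, then $Mx_{n+1}\ge x_n$ by (\ref{scale}). So these intervals cover a right neighbourhood of $0$, and $\tau(x)\to0$.
\end{proof}

In case (ii), the homogeneity of $H_j$ gives $\E Z_\theta^{1/2}(u)=\exp(-c_\theta|u|^{1+\gamma})$. Thus, for one and the same model (\ref{model}), the choice of the delays can produce any Hellinger exponent in $(1,2]$.

\section{Efficient estimation}\label{s:eff}

Let $\widehat\theta_n$ maximize $\Lambda_n$ over $\bar\Theta$. Let $\widetilde\theta_n$ be the posterior mean for a prior density which is continuous and positive on $\bar\Theta$. The local asymptotic minimax risk of a sequence of estimators is
$$\cR_\theta(\{\bar\theta_n\})=\lim_{\delta\to0}\liminf_{n\to\infty}\sup_{|\theta'-\theta|\le\delta}\varphi_n^{-2}\,\E_{\theta'}(\bar\theta_n-\theta')^2 .$$
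Consider the following conditions, the first two for large $n$ and uniformly in $\theta$.
\begin{itemize}
\item[B1] $\E_\theta|Z_n^{1/m}(u)-Z_n^{1/m}(u')|^m\le C|u-u'|^\beta$. (It suffices to check this for $|u-u'|\le1$.)
\item[B2] Inequality (\ref{tail}) holds.
\item[B3] $Z_n\Rightarrow Z_\theta$.
\end{itemize}
We use these results from Chapter I of Ibragimov and Has'minskii (1981). All conclusions are uniform on compact subsets of $\Theta$.
\begin{itemize}
\item[(I)] Under B1 with $m=2$, $\beta>0$ and B2, all moments of $(\widetilde\theta_n-\theta)/\varphi_n$ are bounded (Theorem 5.2).
\item[(II)] If B3 also holds, this variable converges in law, with all moments, to
$$\widetilde u_\theta=\int uZ_\theta(u)\,du\Big/\int Z_\theta(u)\,du$$
(Theorem 10.2). The function $\E\widetilde u_\theta^2$ is then continuous, as a locally uniform limit of continuous functions, and $\cR_\theta(\{\bar\theta_n\})\ge\E\widetilde u_\theta^2$ for all estimators (Theorem 9.1).
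\item[(III)] Under B1 with $m\ge\beta>1$, B2 and B3, the process $Z_\theta$ has a continuous version vanishing at infinity. If it has almost surely a unique maximizer $\widehat u_\theta$, then $(\widehat\theta_n-\theta)/\varphi_n$ converges in law, with all moments, to $\widehat u_\theta$ (Theorems 5.1 and 10.1).
\end{itemize}
We also use the two-point bound: if the Hellinger affinity of the laws at $\theta$ and $\theta'$ is at least $1/2$, every estimator has quadratic risk at least $c(\theta-\theta')^2$ at one of the two points.

\subsection{Minimax rate}

The rate requires no regularity of $F$ near $0$.

\begin{theorem}\label{t:rate}
For every compact interval $\cK\subset\Theta$ of positive length and all large $n$,
$$c\varphi_n^2\le\inf_{\bar\theta_n}\sup_{\theta\in\cK}\E_\theta(\bar\theta_n-\theta)^2\le\sup_{\theta\in\cK}\E_\theta(\widetilde\theta_n-\theta)^2\le C\varphi_n^2 .$$
\end{theorem}

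\begin{proof}
The upper bound follows from Proposition~\ref{p:bounds} and (I). By (\ref{holder}), the two-point bound applies to $\theta$ and $\theta+u\varphi_n$ for a small fixed $u>0$.
\end{proof}

\subsection{Maximum likelihood and Bayesian estimators}

\begin{theorem}\label{t:est}
In cases (i) and (ii) of Theorem~\ref{t:lan},
$$\frac{\widehat\theta_n-\theta}{\varphi_n}\to\widehat u_\theta,\qquad\frac{\widetilde\theta_n-\theta}{\varphi_n}\to\widetilde u_\theta$$
in law and with all moments, uniformly on compact subsets of $\Theta$. Every sequence of estimators satisfies
$$\cR_\theta(\{\bar\theta_n\})\ge\cR_\theta(\{\widetilde\theta_n\})=\E\widetilde u_\theta^2 .$$
In case (i) both limits have the law $\cN(0,1/J(\theta))$, and $\widehat\theta_n$ also attains the bound.
\end{theorem}

\begin{proof}
The function $\Psi$ is regularly varying at $0$, with index $2$ in case (i) and $1+\gamma$ in case (ii). By Potter's bounds there is $\beta\in(1,2)$ such that $T\Psi(\lambda x_n)\le C\lambda^\beta$ for $\lambda\le1$ and large $n$. So (\ref{holder}) gives B1 with $m=2$. Conditions B2 and B3 have been proved. In case (i), $\widehat u_\theta=\widetilde u_\theta=\Delta/J(\theta)$. By (II) and (III), it remains to prove that the process (\ref{Zp}) has a unique maximizer. It suffices to do so on each interval $[-M,M]$.

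Consider the points with $M/\theta<y<r-M/\theta$. Their intensity is finite for bounded $r$ and infinite in total. So almost surely there is one with smallest $r$. For this point, $u\mapsto R_u$ is strictly monotone on $[-M,M]$.

Condition on all the points, and on all the marks except the mark $w$ of this point. Then
$$\ln Z_\theta(u)=G(u)+\tfrac12(1-R_u)w^2,$$
where $e^G$ is a fixed continuous function and $G(0)=0$. The function
$$\zeta\mapsto\max_{|u|\le M}\big(G(u)+\tfrac12(1-R_u)\zeta\big)$$
is finite and convex, and each maximizer $u$ provides the subgradient $\frac12(1-R_u)$. Since $w^2$ has a density, the function is almost surely differentiable at $\zeta=w^2$. All maximizers then have the same value of $R_u$, so they coincide.
\end{proof}

\subsection{Comparison with deterministic schemes}

\begin{theorem}\label{t:det}
Assume A1, and let $T\to\infty$ with $T/n$ bounded. Suppose that the instants $0\le t_0<\dots<t_n\le T$ are deterministic.

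(i) For every compact interval $\cK\subset\Theta$ of positive length and all large $n$,
$$\inf_{\bar\theta_n}\sup_{\theta\in\cK}\E_\theta(\bar\theta_n-\theta)^2\ge\frac c{(nT)^2},$$
where $c$ does not depend on the instants.

(ii) If $V$ has a jump and $t_i=ih$ with $h\to0$, then every sequence of estimators satisfies
$$\lim_{\delta\to0}\liminf_{n\to\infty}\sup_{|\theta'-\theta|\le\delta}n^2T\,\E_{\theta'}(\bar\theta_n-\theta')^2\ge\frac1{J(\theta)} .$$
\end{theorem}

\begin{proof}
(i) For $g=f$ or $V$ and $s\le T$, the function $\theta\mapsto g(s/\theta)$ has total variation at most $CT$ on $\Theta$. The same is true of its averages. So the integral in $\theta$ of $|\bar g_{\theta+\delta}-\bar g_\theta|(t_{i-1},\ell_i)$ is at most $C\delta T$. For the pair $\theta$, $\theta+\delta$ and the weights $(\frac12,\frac12)$, (\ref{eta1}) and the boundedness of $f$ and $V$ give
$$\eta\le C\big(\ell\,|\bar f_{\theta+\delta}-\bar f_\theta|+|\bar V_{\theta+\delta}-\bar V_\theta|\big).$$
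Hence $\int\sum_i\eta(t_{i-1},\ell_i)\,d\theta\le C\delta T(T+n)\le C\delta nT$. Take $\delta=c/(nT)$ with $c$ small. The sum is then at most $1/2$ for some pair in $\cK$, and the two-point bound applies.

(ii) The means and variances of the increments are Lipschitz in $\theta$. Let $\pi$ be a smooth density supported in $[\theta-\delta,\theta+\delta]$ with $\int\pi'^2/\pi<\infty$. By the van Trees inequality (Gill and Levit 1995), the risk averaged over $\pi$ is at least $(\int I_n\pi+\int\pi'^2/\pi)^{-1}$, where
$$I_n(\theta)=\sum_{i=1}^n\left(\frac{h(\partial_\theta\bar f_\theta)^2}{\bar V_\theta}+\frac{(\partial_\theta\bar V_\theta)^2}{2\bar V_\theta^2}\right)(t_{i-1},h).$$

On an interval without a jump of $g(\cdot/\theta)$ we have $\partial_\theta\bar g_\theta=O(T)$. Each of the $O(T)$ other intervals contains one jump time $z\theta$. There $\partial_\theta\bar g_\theta=-[g]_zz/h+O(T)$ for almost every $\theta$, where $[g]_z=g(z+)-g(z-)$. For $z\in\cD_V$ we also have $\bar V_\theta=V_{j(z)}(\{z\theta/h\})+O(h)$, where $\{\cdot\}$ is the fractional part. Since $n^2T=T^3/h^2$,
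$$\frac{I_n(\theta)}{n^2T}=\frac1T\sum_{z\in\cD_V,\ z\theta\le T}\Big(\frac zT\Big)^2\frac{[V]_z^2}{2V_{j(z)}(\{z\theta/h\})^2}+O(h).$$
The function $\theta\mapsto V_j(\{z\theta/h\})^{-2}$ has period $h/z$ and mean $1/(a_jb_j)$. When it is integrated against $\pi(\theta)1_{\{z\theta\le T\}}$, it can be replaced by its mean with an error $O(h)$. So $\int I_n\pi/(n^2T)\to\int J\pi$. Let $\delta\to0$.
\end{proof}

For a renewal scheme, $\varphi_n^{-2}/(n^2T)=L(x_n)\to\E[1/\xi]$, and $\E[1/\xi]>1$ by Jensen's inequality. If this limit is finite, Theorem~\ref{t:est} applies. If it is infinite, Theorem~\ref{t:rate} shows that the risk is $o(1/(n^2T))$. Therefore, \emph{when $h\to0$, every scheme satisfying A2 divides the local minimax risk of equidistant observation by at least $\E[1/\xi]\in(1,\infty]$.}

\section{Examples and the case of a constant variance}\label{s:ex}

\subsection{Some laws for the delays}

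Let $\xi$ have the Gamma law with shape $\gamma$ and mean $1$. Then $F(x)\sim(\gamma x)^\gamma/\Gamma(1+\gamma)$ at $0$, and (\ref{rate}) gives
$$\frac1{\varphi_n}\sim
\begin{cases}
n\sqrt{\gamma T/(\gamma-1)},&\gamma>1,\\[2pt]
n\sqrt{(T\ln T)/2},&\gamma=1,\\[2pt]
n\Big(\dfrac{\gamma^\gamma\,T}{(1-\gamma)\Gamma(1+\gamma)}\Big)^{1/(1+\gamma)},&\gamma<1 .
\end{cases}$$
The limit is (\ref{Zg}) for $\gamma\ge1$ and (\ref{Zp}) for $\gamma<1$. For $\gamma\le1$ the mean delay only has to be bounded. In particular, under Poisson sampling,
$$n\sqrt{T\ln T}\,(\widehat\theta_n-\theta)\to\cN\Big(0,\ 12\,\theta^3\Big/\sum_j\frac{(a_j-b_j)^2}{a_jb_j}\Big).$$

Unbounded delays are not needed for the gain: if $\xi$ is uniform on $(0,2)$, the model is LAN with $\varphi_n^{-2}\sim\frac14n^2T\ln T$. Finally, if $F(x)=1/\ln(1/x)$ near $0$, then $\Psi(x)\sim xF(x)$ and Theorem~\ref{t:rate} gives the rate $nT/\ln T$. This is within a logarithm of the bound in Theorem~\ref{t:det}(i).

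\subsection{Discontinuous signal in noise of constant variance}

The gain comes from the jumps of the variance. If only the signal jumps, the law of the delays does not affect the rate. It affects the limit only when $nh^2$ is of order $1$.

For $d\ge0$ and $\ell>0$, let
$$\chi(d,\ell)=\int_\R\Big(\frac{|[t,t+\ell]\cap[0,d]|}\ell\Big)^2dt=
\begin{cases}d^2/\ell-d^3/(3\ell^2),&d\le\ell,\\ d-\ell/3,&d\ge\ell,\end{cases}$$
and put $\chi(d,0)=d$. Note that $\frac23\rho\le\chi\le\rho$.

\begin{theorem}\label{t:white}
Assume A1 and A2, with $\sigma$ constant. Suppose that $S:=\sigma^{-2}\sum_{z\in\cD_f\cap(0,1]}[f]_z^2>0$, that $h\to0$, and that $nh^2\to\kappa\in[0,\infty]$. In place of (\ref{rate}), put
\begin{align*}
\varphi_n&=T^{-2},&K(u)&=S\int_0^{1/\theta}\E\big[\xi\,\chi(s|u|,\kappa\xi)\big]\,ds&&\text{if }\kappa<\infty,\\
\varphi_n&=(T\sqrt n)^{-1},&K(u)&=Su^2/(3\theta^3)&&\text{if }\kappa=\infty .
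\end{align*}
Let $B$ be the centred Gaussian process with $B(0)=0$ and $\E(B(u)-B(u'))^2=K(u-u')$, and let $Z_\theta(u)=\exp(B(u)-K(u)/2)$. Then $Z_n\Rightarrow Z_\theta$, and the two displayed conclusions of Theorem~\ref{t:est} hold.
\end{theorem}

For $\kappa=0$ we have $K(u)=S|u|/(2\theta^2)$, the Brownian limit known for continuous observation. For $\kappa=\infty$ the model is LAN.

\begin{proof}
The process $B$ exists because $\chi(s|u-u'|,\ell)$ is a squared distance in $L^2(\R)$. Put $\epsilon_n=T\varphi_n$. In both cases $T\epsilon_n^2\to0$, and $\min(T\epsilon_n,n\epsilon_n^2)$ stays away from $0$ and $\infty$. For two values at distance $|u|\varphi_n$, and $\epsilon=|u|\epsilon_n$, Lemma~\ref{l:per}(a) gives
\begin{equation}\label{Df}
\E[(\xi+\xi^2)D_f]\le C\min(T\epsilon,n\epsilon^2)+CT\epsilon^2 .
\end{equation}

\emph{Condition B3.} Here $\eta=1-e^{-y}$, where $y=\ell\,q(\bar f_{\theta_0},\dots,\bar f_{\theta_k})/(2\sigma^2)\le C\ell$. So $\sup_t\E\eta(t,h\xi)\le Ch\to0$. By (\ref{Df}), replacing $\eta$ with $y$ changes $A_n$ by $O(h)$. In view of Lemma~\ref{l:ren}(c), it suffices to show that $\sigma^{-2}\E[\xi D_f]\to K(u)$.

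We may replace $D_f$ by the sum $\Sigma_f$ of Lemma~\ref{l:per}(b). On $\{\ell\le\epsilon_0\}$ this follows from that lemma and Minkowski's inequality, since $T\epsilon^2+\epsilon\to0$. On $\{\ell>\epsilon_0\}$ both quantities are at most $CT\epsilon^2$. By homogeneity,
$$\E[\xi\Sigma_f]=\frac1T\sum_z[f]_z^2\,\E\Big[T\epsilon_n\,\xi\,\chi\Big(\frac zT|u|,\frac h{\epsilon_n}\xi\Big)\Big].$$
If $\kappa<\infty$, then $T\epsilon_n=1$ and $h/\epsilon_n\to\kappa$. If $\kappa=\infty$, then $T\epsilon_n=h/\epsilon_n\to\infty$, and $r\chi(d,r)$ is at most $d^2$ and tends to $d^2$ as $r\to\infty$, locally uniformly in $d$. In both cases the Riemann sum tends to $\sigma^2K(u)$.

\emph{Condition B2.} For $|u|\ge1$, Lemma~\ref{l:per}(c) gives
$$A_n\ge c\,\E[\xi D_f1_{\{\xi\le2\}}]\ge c\min(T\epsilon,n\epsilon^2,T)\ge c\min(|u|,T)\ge c|u|^{1/2},$$
because $|u|\le C/\varphi_n\le CT^2$. Apply Lemma~\ref{l:ren}(b).

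\emph{Condition B1.} By (\ref{Df}) and Lemma~\ref{l:ren}(a), B1 holds with $m=\beta=2$ if $\kappa=\infty$, and with $m=2$, $\beta=1$ if $\kappa<\infty$. In the latter case let $\theta',\theta''$ correspond to $u,u'$. Jensen's inequality and Lemma~\ref{l:per}(a) give
$$Q:=\sigma^{-2}\sum_{i=1}^N\ell_i(\bar f_{\theta'}-\bar f_{\theta''})^2(t_{i-1},\ell_i)\le C(1+t_N)^2T^{-2}|u-u'| .$$
By stationarity, $t_N-T$ has the law of $h\xi_0$. Conditioning on the instants, we get
$$\E_\theta\big(Z_n^{1/4}(u)-Z_n^{1/4}(u')\big)^4=\E\big[2-8e^{-3Q/32}+6e^{-Q/8}\big]\le C\,\E Q^2\le C|u-u'|^2 .$$
So B1 also holds with $m=4$, $\beta=2$.

Finally, $K(u)>0$ for $u\ne0$. A continuous Gaussian process with nondegenerate increments has almost surely at most one maximizer (Kim and Pollard 1990, Lemma 2.6). Thus (II) and (III) apply.
\end{proof}

\section{Appendix A}

We use the following form of Stone's theorem (Stone 1966; Asmussen 2003, Sections VII.1 and VII.2). Let $F$ be an absolutely continuous law on $(0,\infty)$ with mean $m$ and some exponential moment. Then $U=\sum_{k\ge1}F^{*k}$ is the sum of a finite positive measure and a measure with a bounded density of the form $1/m+O(e^{-cy})$.

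If the pairs $(t_{i-1},\ell_i)$ formed a Poisson process with the same intensity, the expectation in the next lemma would equal $e^{-A}$. The proof of part (c) uses the principle of conditioning (Jakubowski 1986).

\begin{lemma}\label{l:ren}
Assume A2, and let $\eta:[0,T]\times(0,\infty)\to[0,1]$ be measurable. Put
$$\Pi=\prod_{i=1}^N\big(1-\eta(t_{i-1},\ell_i)\big),\qquad A=\frac1h\,\E\int_0^T\eta(t,h\xi)\,dt .$$

(a) $1-\E\Pi\le A$.

(b) $\E\Pi\le Ce^{-cA}$, where $c$ and $C$ depend only on $F$.

(c) If $\eta$, $h$ and $T$ vary so that $\sup_t\E\eta(t,h\xi)\to0$ and $A\to A_\infty<\infty$, then $\E\Pi\to e^{-A_\infty}$.
\end{lemma}

\begin{proof}
Extend $\eta$ by $0$ for $t>T$. Put $S_i=t_i/h$, $\phi(s)=\E\eta(hs,h\xi)$ and $G=\sum_{i\ge0}\phi(S_i)$. Given $S_0,\dots,S_{i-1}$, the variable $\eta_i=\eta(t_{i-1},\ell_i)$ has mean $\phi(S_{i-1})$. By stationarity, $\E G=\int\phi=A$.

(a) This follows from $1-\Pi\le\sum\eta_i$.

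(b) The products $\prod_{i\le k}(1-\eta_i)e^{\phi(S_{i-1})}$ form a supermartingale, so $\E[\Pi e^G]\le1$. By the Cauchy--Schwarz inequality, $\E\Pi\le\E\Pi^{1/2}\le(\E e^{-G})^{1/2}$. To bound $\E e^{-G}$, we thin the process so that its delays become comparable to exponential ones.

Choose $b>0$ with $\E e^{2b\xi}<\infty$, and let $\varrho=1/\E e^{b\xi}$. Keep $S_0$, and delete each later point independently with probability $\varrho$. The remaining points $S_0=S_0'<S_1'<\cdots$ have independent delays, distributed as a variable $\xi'$ with
$$\Prob(\xi'\in dy)=\sum_{k\ge1}(1-\varrho)\varrho^{k-1}F^{*k}(dy)=\frac{1-\varrho}\varrho\,e^{-by}\sum_{k\ge1}\widetilde F^{*k}(dy).$$
Here $\widetilde F(dy)=\varrho e^{by}F(dy)$ is a probability law. By Stone's theorem for $\widetilde F$, there is $a>0$ such that
$$\Prob(\xi'\in dy)\ge ce^{-by}dy\ \text{ on }[a,\infty),\qquad\Prob(\xi'>y)\le Ce^{-by}.$$

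Put $\Phi_s(y)=\int_0^y\phi(s+a+x)\,dx$ and $\widetilde\phi(s)=\int_0^\infty e^{-by}\,d\Phi_s(y)$. Since $0\le\phi\le1$,
\begin{equation}\label{down}
\E e^{-\phi(s+\xi')}\le1-\tfrac12\E\phi(s+\xi')\le1-c\widetilde\phi(s).
\end{equation}
For $0<\lambda\le b/2$, integration by parts gives
\begin{equation}\label{up}
\E e^{\lambda\Phi_s(\xi')}\le1+C\lambda\int_0^\infty e^{b\Phi_s(y)/2-by}\,d\Phi_s(y)\le1+2C\lambda\widetilde\phi(s).
\end{equation}
To justify the last step, let $y(v)$ be the generalized inverse of $\Phi_s$, infinite beyond its range. Since $\phi\le1$, the function $\psi(v)=e^{-b(y(v)-v)}$ is nonincreasing. The integral in (\ref{up}) therefore equals
$$\int_0^\infty\psi(v)e^{-bv/2}dv=2\int_0^\infty\psi(2v)e^{-bv}dv\le2\int_0^\infty\psi(v)e^{-bv}dv=2\widetilde\phi(s).$$

Fix $\lambda$, depending only on $F$, so small that the product of the right sides of (\ref{down}) and (\ref{up}) is at most $1$. By the conditional Cauchy--Schwarz inequality,
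$$\exp\Big(\frac\lambda2\int_{S_0+a}^{S_k'+a}\phi-\frac12\sum_{i=1}^k\phi(S_i')\Big),\qquad k\ge0,$$
is a supermartingale. Fatou's lemma gives $\E[e^{-G/2}\mid S_0]\le\exp(-\frac\lambda2(A-S_0-a))$. Since $\E e^{\lambda S_0/2}<\infty$, part (b) follows.

(c) By stationarity and the renewal property,
$$\mathrm{Var}\,G=\int\phi^2+2\int_0^\infty\phi(s)\int_0^\infty\phi(s+y)\,\big(U(dy)-dy\big)\,ds .$$
By Stone's theorem $U(dy)-dy$ has finite total variation. So $\mathrm{Var}\,G\le CA\sup\phi\to0$, and $G\to A_\infty$ in probability.

Let $\iota_i$ be the indicator of the predictable event $\{\sum_{l<i}\phi(S_l)\le A_\infty+1\}$. Once $\sup\phi\le\frac12$, the martingale
$$\prod_{i\le k}\frac{1-\iota_i\eta_i}{1-\iota_i\phi(S_{i-1})}$$
is bounded by $e^{2(A_\infty+1)}$, so its terminal value has mean $1$. With probability tending to $1$, all the $\iota_i$ equal $1$. The product of the denominators tends to $e^{-A_\infty}$ in probability. Hence $\E\Pi\to e^{-A_\infty}$.
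\end{proof}

\section{Appendix B}

The next lemma concerns moving averages of a periodic function. For the analogue of part (c) without averaging, see Lemma 8 of H\"opfner and Kutoyants (2012).

\begin{lemma}\label{l:per}
Let $g$ be $1$-periodic and piecewise Lipschitz as in A1. Let $T\ge1$, $\theta,\theta'\in\bar\Theta$ and $\epsilon=T|\theta-\theta'|$.

(a) For $0\le t\le T$, $\ell>0$ and $M>0$,
\begin{gather*}
|\bar g_{\theta'}-\bar g_\theta|(t,\ell)\le C\epsilon(1+1/\ell),\qquad D_g(\ell)\le CT\big(\rho(\epsilon,\ell)+\epsilon^2\big),\\
\int_0^M|g(s/\theta')-g(s/\theta)|\,ds\le C(1+M)^2|\theta-\theta'| .
\end{gather*}

(b) Put $\Sigma_g(\ell)=\sum_{z\in\cD_g,\,z\theta\le T}[g]_z^2\,\chi(z|\theta-\theta'|,\ell)$. There is $\epsilon_0>0$ such that, for $\epsilon,\ell\le\epsilon_0$,
$$\big|D_g(\ell)^{1/2}-\Sigma_g(\ell)^{1/2}\big|\le C\epsilon\sqrt T+C\rho(\epsilon,\ell)^{1/2}.$$

(c) If $g$ has a jump, there are $\ell_0>0$ and $T_0$ such that $D_g(\ell)\ge cT\min(\rho(\epsilon,\ell),1)$ for $\ell\le\ell_0$ and $T\ge T_0$.
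\end{lemma}

\begin{proof}
Almost everywhere on $(0,\infty)$ we can write
\begin{equation}\label{dec}
g=g^c+\sum_{z\in\cD_g}[g]_z1_{[z,\infty)},
\end{equation}
where $g^c$ is Lipschitz. So $g(s/\theta')-g(s/\theta)$ is the sum of a term $O(s|\theta-\theta'|)$ and of the functions $\pm[g]_z$ times the indicator of the interval between $z\theta$ and $z\theta'$.

(a) At most $C(1+M)$ of these intervals meet $[0,M]$, and each has length at most $CM|\theta-\theta'|$. This proves the third inequality. The function $\theta\mapsto\int_0^sg(x/\theta)\,dx=\theta\int_0^{s/\theta}g$ is Lipschitz with constant $Cs$. This proves the first inequality, and with it the second for $\ell\ge1$. For $\ell\le1$, the difference $\bar g_{\theta'}-\bar g_\theta$ is bounded by $C\min(1,\epsilon/\ell)$, and its $L^1[0,T]$ norm is at most $CT\epsilon$. Multiplying the two bounds gives the second inequality.

(b) The Lipschitz part contributes at most $C\epsilon\sqrt T$ to the $L^2[0,T]$ norm. The moving average of the indicator attached to $z$ has squared norm $\chi(z|\theta-\theta'|,\ell)$. If its support meets $[0,T]$, then $z|\theta-\theta'|\le C\epsilon$ and the support lies within $\ell+C\epsilon$ of $z\theta$. For small $\epsilon_0$ these supports are disjoint and lie in $(0,\infty)$. At most one of them contains $T$, and it accounts for the last term.

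(c) For large $T$, the jumps with $T/2\le z\theta\le T$ give $\Sigma_g(\ell)\ge cT\rho(\epsilon,\ell)$. Also $\epsilon^2=\max(\epsilon,\ell)\rho(\epsilon,\ell)$. So (b) proves the claim when $\epsilon,\ell\le\epsilon_1$, for some small $\epsilon_1$ and large $T$.

Now let $\epsilon>\epsilon_1$. By symmetry assume $\omega:=1/\theta<\omega':=1/\theta'$, and put $\lambda=T(\omega'-\omega)\ge\epsilon_1/\theta_+^2$. Let $k$ be the least positive integer whose Fourier coefficient $\widehat g(k)$ is nonzero. If $\widehat g(l)\ne0$ and $l\ne k$, then $l\le0$ or $l>k$. In either case $|l\omega-k\omega|$ and $|l\omega'-k\omega|$ are at least $1/\theta_+$. Approximating $g$ in $L^2$ by its Fourier sums, we obtain
$$\frac1T\int_0^T\big(g(\omega t)-g(\omega't)\big)e^{-2\pi ik\omega t}dt=\widehat g(k)\Big(1-\int_0^1e^{2\pi ik\lambda s}ds\Big)+o(1)$$
as $T\to\infty$, uniformly in $\theta$ and $\theta'$. The last bracket has real part $1-\sin(2\pi k\lambda)/(2\pi k\lambda)\ge c$. By the Cauchy--Schwarz inequality, $\int_0^T(g(\omega t)-g(\omega't))^2dt\ge cT$ for large $T$.

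Finally, (\ref{dec}) gives $\int_0^T(\bar g_\theta(t,\ell)-g(t/\theta))^2dt\le CT\ell$ for $\ell\le1$, and likewise for $\theta'$. Hence $D_g(\ell)\ge cT$ for $\ell\le\ell_0$, if $\ell_0\le\epsilon_1$ is small enough.
\end{proof}

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Asmussen, S. (2003). \emph{Applied Probability and Queues}, 2nd ed. Springer.
\item Bingham, N.H., Goldie, C.M. and Teugels, J.L. (1987). \emph{Regular Variation}. Cambridge University Press.
\item Brutsche, J., Hahn, S. and Rohde, A. (2026). Self-organized regime switching in null-recurrent dynamics. arXiv:2604.25368.
\item Dehay, D., El Waled, K. and Monsan, V. (2019). Parametric estimation for a signal-plus-noise model from discrete time observations. arXiv:1903.06447.
\item Gaigalas, R. (2006). A Poisson bridge between fractional Brownian motion and stable L\'evy motion. \emph{Stochastic Process. Appl.} 116.
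\item Gill, R.D. and Levit, B.Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1.
\item Hall, P., Reimann, J. and Rice, J. (2000). Nonparametric estimation of a periodic function. \emph{Biometrika} 87.
\item H\"opfner, R. and Kutoyants, Yu.A. (2012). On frequency estimation for a periodic ergodic diffusion process. \emph{Probl. Inf. Transm.} 48. arXiv:1108.5314.
\item Iacus, S.M. and Yoshida, N. (2012). Estimation for the change point of volatility in a stochastic differential equation. \emph{Stochastic Process. Appl.} 122. arXiv:0906.3108.
\item Ibragimov, I.A. and Has'minskii, R.Z. (1981). \emph{Statistical Estimation: Asymptotic Theory}. Springer.
\item Jakubowski, A. (1986). Principle of conditioning in limit theorems for sums of random variables. \emph{Ann. Probab.} 14.
\item Kim, J. and Pollard, D. (1990). Cube root asymptotics. \emph{Ann. Statist.} 18.
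\item Korostelev, A.P. and Tsybakov, A.B. (1993). \emph{Minimax Theory of Image Reconstruction}. Springer.
\item L\'evy-Leduc, C., Moulines, E. and Roueff, F. (2008). Frequency estimation based on the cumulated Lomb--Scargle periodogram. \emph{J. Time Series Anal.} 29. arXiv:0801.0158.
\item Stone, C. (1966). On absolutely continuous components and renewal theory. \emph{Ann. Math. Statist.} 37.
\item Woodroofe, M. (1972). Maximum likelihood estimation of a translation parameter of a truncated distribution. \emph{Ann. Math. Statist.} 43.
\end{list}}

\end{document}
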